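\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\begin{document}

\title{Branch-and-Cut Lower Bounds for the Natural Integer Program of
Partial Degree Bounded Edge Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the natural integer program for the Partial Degree Bounded Edge
Packing (PDBEP) problem. Aurora, Singh and Mehta \cite{ASM} showed that its
relaxation has integrality gap $\Omega(n)$ on $n$-vertex graphs, and asked
whether Chv\'atal-Gomory cuts can reduce the gap. We show, with no complexity
assumption, that they cannot do so efficiently. Our bounds hold for every
branch-and-cut procedure which works in the original variables with
Chv\'atal-Gomory cuts, split cuts and branching on general integer
disjunctions, whatever their rank and coefficients. There are unweighted graphs
with unit degree bounds and maximum degree $\Delta=\Theta(\sqrt n)$ on which
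$N$ such steps leave a gap of $\Omega(\Delta/(\log^4N\log^7n))$. This is
optimal up to the logarithmic factors, since the gap is at most $\Delta$ before
any cut is added. On the complete graph, $N$ steps leave a gap of
$\Omega(\sqrt n/(\log^4N\log^6n))$, and $t$ full rounds of Chv\'atal-Gomory
cuts leave a gap of at least $n/(8t+4)$. Thus a constant gap needs
$2^{n^{1/8-o(1)}}$ steps. In contrast, one round of the Lov\'asz-Schrijver
procedure, which introduces new variables, brings the gap of every unweighted
instance down to $2$.
\end{abstract}

\section{Introduction}
An instance of the {\em partial degree bounded edge packing problem} (PDBEP)
consists of a simple graph $G=(V,E)$ and an integer bound $c_v$ for each vertex.
A set $F\subseteq E$ is feasible if each of its edges has an end $v$ whose
degree in $F$ is at most $c_v$. The goal is to find a feasible set of the
largest size, which we denote by $OPT$. We write $n=|V|$, $d_v$ for the degree
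of $v$ in $G$, and $\Delta$ for the maximum degree. Throughout, $1\le c_v\le d_v$
and logarithms are to base $2$. When $c\equiv1$ the feasible sets are the star
forests of $G$.

Aurora, Singh and Mehta \cite{ASM} formulated the problem with a 0/1 variable
$y_e$, which selects the edge $e$, and a 0/1 variable $x_v$, which declares
that $v$ respects its bound. Write $y(F)=\sum_{e\in F}y_e$ and let $\delta(v)$
be the set of edges at $v$. The relaxation of their program is
\begin{eqnarray*}
\textrm{LP1: maximize } & & y(E)\\
\textrm{subject to } & & y_e-x_u-x_v\le 0\quad \forall e=uv\in E
   \qquad\textrm{(edge rows)}\\
 & & y(\delta(v))+(d_v-c_v)x_v\le d_v\quad \forall v\in V
   \qquad\textrm{(degree rows)}\\
 & & 0\le x\le 1,\quad 0\le y\le 1 .
\end{eqnarray*}
They proved that LP1 has integrality gap $\Omega(n)$ on the complete graph with
$c\equiv1$. They left open whether cutting-plane methods, in particular
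Chv\'atal-Gomory (CG) cuts, can repair it. This is a basic test for such
methods. LP1 is the usual big-$M$ model of an ``either-or'' capacity condition,
and the missing inequality $y(E)\le\sum_vc_v$ has a two-line combinatorial
proof. We show that branch-and-cut needs $2^{n^{\Omega(1)}}$ steps to derive
even a version of this inequality which is weaker by a polynomial factor.

\subsection{Related Work}
Zhang \cite{Zhang} introduced PDBEP and proved it NP-hard. For arbitrary
bounds, \cite{ASM} gives a $2$-approximation, and an $O(\log n)$-approximation
when the edges have weights. Aurora, Jena and Raman \cite{AJR} obtained a
constant factor in the weighted case. We know of no earlier work on cuts for
LP1.

Lower bounds on the number of {\em rounds} of CG cuts go back to Chv\'atal, Cook
and Hartmann \cite{CCH}. Singh and Talwar \cite{ST} studied the effect of such
rounds on integrality gaps. Bounds of this kind do not exclude a polynomial
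number of well chosen cuts of high rank. Exponential lower bounds on the
{\em number} of steps were proved by Pudl\'ak \cite{Pud} for CG cuts and by
Dash \cite{Dash} for split cuts. For branching on general disjunctions, also
known as Stabbing Planes \cite{SP}, they were proved by Fleming et
al.\ \cite{FGI} for bounded coefficients and by Gl\"aser and Pfetsch \cite{GP}
in general. These results concern infeasible systems, such as the
clique-colouring system, and they divide the variables between two parties. For
LP1 the corresponding two-party search problem is trivial once the gap exceeds
about $2$; see the last remark of Section \ref{sec:main}. G\"o\"os, Koroth,
Mertz and Pitassi \cite{GKMP} used many parties in a lifting theorem for
formulas composed with gadgets. Oliveira and Pudl\'ak \cite{OP} showed that
cutting planes cannot polynomially simulate the Lov\'asz-Schrijver system.

Our proof passes through monotone circuits for matching. Razborov \cite{Raz}
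proved a superpolynomial lower bound for these, and Cavalar et al.\ \cite{CGRSS}
an exponential one. Versions with a gap in the matching number have also been
considered; see for example \cite{And}. We use Razborov's approximation method,
Pudl\'ak's extension of it to real gates \cite{Pud}, and spread families as in
\cite{ALWZ}.

\subsection{Our Contribution}
Let $e(U)$ be the number of edges inside $U\subseteq V$. For $\sigma\ge1$, call
$G$ {\em $\sigma$-sparse} if
\begin{equation}\label{eq:sparse}
e(U)\le \sigma|U|+\frac{\sigma^2}{\Delta}\binom{|U|}{2}
\qquad\textrm{for all }U\subseteq V .
\end{equation}
Every graph is $\sqrt\Delta$-sparse. Random graphs of average degree between
$\log^2n$ and $\sqrt n$ are $O(\log n)$-sparse with high probability.

Our main result, Theorem \ref{thm:main}, concerns branch-and-cut in the
variables $x,y$, with CG cuts, split cuts and general integer disjunctions. If
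it derives $y(E)\le M$ from LP1 in $N\ge2$ steps on a $\sigma$-sparse graph,
then
\[
M=\Omega\Big(\frac{|E|}{\sigma\log^4N\log^6n}\Big).
\]
On the random graphs above, a polynomial number of steps therefore improves the
trivial bound $y(E)\le|E|$ by only a polylogarithmic factor, although $OPT<n$
when $c\equiv1$. On every $\Delta$-regular graph with $c\equiv1$, including the
instance of \cite{ASM}, a polynomial number of steps leaves a gap of
$\Omega(\sqrt\Delta/\log^{10}n)$.

The proof has two parts. First, the right-hand sides which a given
branch-and-cut tree fails to refute are closed under addition, and a small
monotone circuit recognizes enough of them. This part builds on \cite{GP}. It
allows us to divide the right-hand side of LP1 among polynomially many parties.
Each party receives a subgraph with a small vertex cover. Second, a small
monotone circuit cannot tell these subgraphs from large matchings. The main new
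tool here is Lemma \ref{lem:cover}, which compares pivotal edges with pivotal
vertices and gives the nearly optimal dependence on $\Delta$.

Two simpler results complete the picture. On the complete graph with
$c\equiv1$, $t$ rounds of all CG cuts leave a gap of at least $n/(8t+4)$. On
the other hand, one Lov\'asz-Schrijver round gives a gap of at most $2$, or at
most $4$ with edge weights. So the restriction to the original variables in our
main result cannot be dropped.

\section{Rounds of Cuts}
Let $P$ be the polytope of LP1 and write $z=(x,y)$. We denote the incidence
vector of a set $S$ by $\mathbf 1_S$. Lemma 1 and the edge deletion algorithm of
\cite{ASM} show that
\begin{equation}\label{eq:opt}
\tfrac12\textstyle\sum_vc_v\le OPT\le\sum_vc_v .
\end{equation}
In particular $|E|\le n\Delta/2\le\Delta\cdot OPT$, so the gap of LP1 is at
most $\Delta$.

\subsection{Chv\'atal-Gomory Rounds}
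An inequality $\alpha z\le\gamma$ with integer $\alpha$ and $\gamma$ is a
{\em CG cut} of a polytope $Q$ if $\alpha z<\gamma+1$ on $Q$. Let $P^{(0)}=P$,
and let $P^{(t+1)}$ be obtained by adding all the CG cuts of $P^{(t)}$. We
follow one symmetric point through the rounds, in the manner of \cite{CCH}.

\begin{theorem}\label{thm:rank}
For the complete graph $K_n$ with $c\equiv1$, the integrality gap of $P^{(t)}$
is at least $n/(8t+4)$.
\end{theorem}

\begin{proof}
Let $z(p)$ be the point with all $x_v=1/2$ and all $y_e=p$. Then
$z(1/2)\in P$. We show that $z(p)\in P^{(t)}$ implies $z(p')\in P^{(t+1)}$,
where $1/p'=1/p+4$. As $OPT=n-1$, this proves the theorem.

Let $\alpha z\le\gamma$ be a CG cut of $P^{(t)}$. Put $a=\sum_e\alpha_e$ and
$g=\gamma-\frac12\sum_v\alpha_v$. We know that $pa<g+1$ and we need $p'a\le g$.
Let $F$ be a star forest and let $S$ consist of its leaves, taking just one end
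of each single-edge star. The integer points $(\mathbf 1_S,\mathbf 1_F)$ and
$(\mathbf 1_{V\setminus S},0)$ lie in $P$, so they satisfy the cut. Averaging
them gives
\[
\textstyle\sum_{e\in F}\alpha_e\le 2g .
\]
In particular $g\ge0$, so we may assume that $a>0$.

Let $G^+$ be formed by the edges with $\alpha_e\ge1$, and let $j$ be the number
of vertices which they touch. The graph $G^+$ contains a star forest with at
least $j/2$ edges, so $0<j\le4g$. The star of $G^+$ at any vertex has
$\alpha$-weight at most $2g$, so $a\le jg\le4g^2$. If $g\le1/(4p)$, then
$a/g\le4g\le1/p$. Otherwise $a/g\le 1/p+1/(pg)\le1/p+4$. $\Box$
\end{proof}

\subsection{One Lov\'asz-Schrijver Round}
The procedure of \cite{LS} multiplies each row of $P$ by each $z_i$ and each
$1-z_i$. It then replaces $z_i^2$ by $z_i$, and $z_iz_j$ by a new variable
$Y_{ij}=Y_{ji}$. The result is a linear program of polynomial size.

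\begin{theorem}\label{thm:ls}
After one Lov\'asz-Schrijver round the integrality gap of LP1 is at most $2$.
With non-negative edge weights it is at most $4$.
\end{theorem}

\begin{proof}
The edge row of $e=uv$ multiplied by $y_e$ gives $y_e\le Y_{eu}+Y_{ev}$. The
degree row of $v$ multiplied by $x_v$ gives
$\sum_{e\in\delta(v)}Y_{ev}\le c_vx_v\le c_v$. Also $0\le Y_{ev}\le1$. Hence
the objective value is at most $\sum_vw_v$, where $w_v$ is the total weight of
the $c_v$ heaviest edges at $v$. For unit weights the claim follows from
(\ref{eq:opt}). In general, take a uniformly random $S\subseteq V$, and let each
$v\in S$ keep those of its $c_v$ heaviest edges which leave $S$. This solution
is feasible and has expected weight $\frac14\sum_vw_v$. $\Box$
\end{proof}

\section{From Branch-and-Cut to Monotone Circuits}

\subsection{Branching Proofs}
Let $M$ be an integer. Write $Az\le b$ for the constraints of LP1 together with
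the {\em objective row} $-y(E)\le-(M+1)$. This system has at most $3n^2$ rows.

A {\em branching proof} of $y(E)\le M$ is a rooted binary tree of the following
kind. Each inner node $t$ carries an integer vector $\pi_t$ and an integer
$\gamma_t$. Its two outgoing arcs are labelled $\pi_tz\le\gamma_t$ and
$\pi_tz\ge\gamma_t+1$. For each leaf, the system $Az\le b$ together with the
labels on the path to that leaf has no real solution. The {\em size} of the
proof is its number of leaves, and the {\em gap} which it leaves is $M/OPT$.

It is well known that this model contains branch-and-cut \cite{SP,FGI}. A CG
cut is a branching with one empty side. A {\em split cut} is a rational
inequality which is valid on both sides of an integer disjunction. To add it,
scale it to integers and branch on it. On the side where it is violated, branch
on the disjunction, which produces two empty leaves. In both cases the cut
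remains available in the whole subtree. Thus a run with $N$ cuts and branchings
gives a branching proof of size at most $2N+1$.

For the rest of this section we fix a branching proof of size at most $N$,
where $N\ge2$.

\subsection{Surviving Right-Hand Sides}
Consider a leaf $q$ and an inner node $t$ on the path to $q$. Write the label
which this path uses at $t$ as $s_{qt}\pi_tz\le\gamma_{qt}$. Thus
$(s_{qt},\gamma_{qt})$ is either $(1,\gamma_t)$ or $(-1,-\gamma_t-1)$. By
Farkas' lemma we can fix a row vector $\mu_q\ge0$ and numbers $\mu_{qt}\ge0$
such that
\begin{equation}\label{eq:farkas}
\mu_qA+\sum_t\mu_{qt}s_{qt}\pi_t=0,\qquad
\mu_qb+\sum_t\mu_{qt}\gamma_{qt}<0 .
\end{equation}
The sums run over the path to $q$. We say that a vector $\beta$, indexed by the
rows of $A$, {\em survives} if there are integers $\xi_t$, one for each inner
node, such that
\begin{equation}\label{eq:survive}
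\mu_q\beta+\sum_t\mu_{qt}s_{qt}\xi_t\ge0\qquad\textrm{for every leaf }q .
\end{equation}
The next lemma is a many-party form of the structural interpolation lemma of
\cite{GP}. Its part (iii) is the analogue for trees of the superadditivity of
Chv\'atal functions \cite{BJ}.

\begin{lemma}\label{lem:monoid}
(i) $Az$ survives for every integer vector $z$.
(ii) If $\beta$ survives and $\beta'\ge\beta$, then $\beta'$ survives.
(iii) A sum of surviving vectors survives.
(iv) The vector $b$ does not survive.
\end{lemma}

\begin{proof}
For (i) take $\xi_t=\pi_tz$ and use (\ref{eq:farkas}). Part (ii) holds because
$\mu_q\ge0$. For (iii) add the vectors $\xi$. For (iv) let integers $\xi_t$ be
given. Walk down from the root, taking the arc $\pi_tz\le\gamma_t$ if
$\xi_t\le\gamma_t$ and the other arc otherwise. At the leaf $q$ which we reach,
$s_{qt}\xi_t\le\gamma_{qt}$ holds along the whole path. By (\ref{eq:farkas}),
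inequality (\ref{eq:survive}) fails for $q$ and $\beta=b$. $\Box$
\end{proof}

\subsection{The Circuit}
A {\em monotone real circuit} is an acyclic circuit in which each gate applies
an arbitrary non-decreasing real function to at most two predecessors. Its size
is its number of nodes, including the inputs. Each input of our circuits ranges
over a finite set. It is enough to define a gate on the pairs of values which
actually occur, because a non-decreasing function on a finite subset of
$\mathbb R^2$ extends to one on $\mathbb R^2$.

The following construction, a binary search on the smaller subtree, is due to
Gl\"aser and Pfetsch \cite{GP}. We include a proof since we need a different
statement.

\begin{lemma}\label{lem:circuit}
Let each coordinate of $\beta$ range over a finite set. There is a monotone
real circuit of size at most $n^{11\log N}$, with output
$\phi(\beta)\in\{0,1\}$, which has the following properties. If $Az\le\beta$
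for some 0/1 vector $z$, then $\phi(\beta)=1$. If $\phi(\beta)=1$, then $\beta$
survives.
\end{lemma}

\begin{proof}
Let $X_t$ be the set of values of $\pi_tz$ on 0/1 vectors. Then $|X_t|<2^B$ for
$B=n^2$. Put $\phi(\beta)=1$ exactly when (\ref{eq:survive}) has a solution
with $\xi_t\in X_t$ for all $t$. Both properties follow as in Lemma
\ref{lem:monoid}, so it remains to compute $\phi$.

For a node $t$, let $\eta$ be a vector with one entry $\eta_u$ for each proper
ancestor $u$ of $t$. This entry stands for $s_{qu}\xi_u$, whose sign is the same
for all leaves $q$ below $t$. Put $\phi_t(\beta,\eta)=1$ if the values
$\xi_u\in X_u$ in the subtree of $t$ can be chosen so that (\ref{eq:survive})
holds for all leaves below $t$, and put $\phi_t=0$ otherwise. This function is
non-decreasing in all its arguments, and at the root it equals $\phi$. At a
leaf it is a threshold of a non-negative linear combination, and so it has a
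circuit of size at most $2(3n^2+N)\le6n^2N$.

Now let $t$ have children $t'$ and $t''$, where $t'$ has no more leaves below it
than $t''$. Let $\zeta_1<\dots<\zeta_K$ list $X_t$ or $-X_t$, according to the
sign of the arc to $t''$. Then $\phi_t(\beta,\eta)=1$ if and only if
$\phi_{t'}(\beta,\eta,-\zeta_j)=\phi_{t''}(\beta,\eta,\zeta_j)=1$ for some $j$.
Let $J$ be the largest $j$ with $\phi_{t'}(\beta,\eta,-\zeta_j)=1$, and let
$J=0$ if there is none. Using brackets for indicators, we have
\[
\phi_t(\beta,\eta)=[J\ge1]\cdot\phi_{t''}(\beta,\eta,\zeta_{\max(J,1)}).
\]
We compute $J_i=\lfloor J/2^{B-i}\rfloor$ for $i=0,\dots,B$. Here $J_0=0$ and
$J_B=J$. With $j_i=(2J_i+1)2^{B-i-1}$,
\[
J_{i+1}=2J_i+[j_i\le K]\cdot\phi_{t'}(\beta,\eta,-\zeta_{\min(j_i,K)}).
\]
The last argument decreases with $J_i$, so we cannot simply insert the circuit
of $t'$. Instead, for each node $g$ of that circuit, fix a strictly increasing
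map from its finitely many values into $[0,1)$. Let $\hat g$ be the image of
its value on the input displayed above. We create a gate with value
$J_i+\hat g$.

If $g$ is one of the inputs $\beta,\eta$, this value is a non-decreasing
function of $J_i$ and $g$. If $g$ is the last input or a constant, it is an
increasing function of $J_i$ alone, because $0\le\hat g<1$. If $g$ has
predecessors $g_1,g_2$, it is determined by the pair
$(J_i+\hat g_1,J_i+\hat g_2)$. It is non-decreasing in this pair: a larger
integer part makes it larger, and for equal integer parts we use the
monotonicity of $g$. Finally $J_{i+1}$ is a non-decreasing function of
$J_i+\hat g$ for the output node $g$.

The sizes therefore satisfy
\[
{\rm size}(t)\le{\rm size}(t'')+B({\rm size}(t')+1)+3
\le{\rm size}(t'')+3B\,{\rm size}(t').
\]
A path from the root enters the smaller subtree at most $\log N$ times. So the
total size is at most $N\cdot6n^2N\cdot(3n^2)^{\log N}\le n^{11\log N}$. $\Box$
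\end{proof}

\section{Lower Bound for Monotone Circuits}\label{sec:circ}
In this section $G$ is $\sigma$-sparse. A {\em $p$-random} subset contains each
element independently with probability $p$. A random edge set $F$ is
{\em $\kappa$-spread} if $\Pr[T\subseteq F]\le\kappa^{-|T|}$ for all
$T\subseteq E$. Its {\em members} are the sets which have positive probability.
A vertex set {\em covers} an edge set if it contains an end of each of its
edges. We use the following form of the Chernoff bound. If $X$ is a sum of
independent variables with values in $[0,1]$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\ge a]\le2^{-a}\qquad\textrm{for }a\ge6\,\mathbb E X .
\end{equation}

\subsection{Covering a Spread Family}

\begin{lemma}\label{lem:cover}
Let $h\ge1$ be an integer and let $F$ be an $8h\Delta$-spread random set of at
most $h$ edges. Suppose that $\theta=5\sigma h/\Delta\le1$. Then a
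$\theta$-random set $W\subseteq V$ covers some member with probability at least
$1/2$.
\end{lemma}

\begin{proof}
Let $R\subseteq E$ be $p$-random and independent of $W$. Call $(W,R)$
{\em good} if $W$ covers $F_0\setminus R$ for some member $F_0$, and {\em bad}
otherwise. Let $\Phi(p)$ be the probability that $(W,R)$ is bad. We must show
that $\Phi(0)\le1/2$. Put $p_0=1/(2\Delta)$.

We first bound $\Phi(p_0)$. Let
$X=\sum_{F_0}\Pr[F=F_0]\,p_0^{-|F_0|}[F_0\subseteq R]$, so that $\mathbb EX=1$.
If $F'$ is an independent copy of $F$, then
\[
\mathbb EX^2=\mathbb E\,p_0^{-|F\cap F'|}
\le\mathbb E\sum_{T\subseteq F}(8h\Delta p_0)^{-|T|}
\le\Big(1+\frac1{4h}\Big)^h<\frac43 .
\]
Hence $R$ contains a member with probability at least $3/4$, and
$\Phi(p_0)\le1/4$.

Next we show that $\Phi$ changes slowly. For a bad pair, call an edge $e$
{\em pivotal} if $(W,R\cup\{e\})$ is good, and let $U$ be the set of vertices
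$v$ for which $(W\cup\{v\},R)$ is good. For a good pair put $U=\emptyset$ and
call no edge pivotal. By Russo's formula, $-\Phi'(p)$ is $1/(1-p)$ times the
expected number of pivotal edges. Both ends of a pivotal edge belong to $U$.
So for $p\le p_0$, inequality (\ref{eq:sparse}) gives
\begin{equation}\label{eq:russo}
-\Phi'(p)\le2\,\mathbb E\,e(U)\le
2\sigma\,\mathbb E|U|+\frac{2\sigma^2}{\Delta}\,\mathbb E\binom{|U|}2 .
\end{equation}

We claim that $\mathbb E\binom{|U|}j\le(h/\theta)^j$ for $j=1,2$. Fix $R$. The
expectation is the sum of $\Pr[W]$ over the pairs $(W,J)$ with $J\subseteq U$
and $|J|=j$. For such a pair put $W'=W\cup J$. Then $W=W'\setminus J$ and
$\Pr[W]\le\theta^{-j}\Pr[W']$. It suffices to show that each $W'$ arises from
at most $h^j$ sets $J$.

Each good vertex set $W''$ has a good subset $C(W'')$ of size at most $h$, which
we fix in advance. Since $W'$ is good and $W'\setminus J$ is bad, $J$ contains
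a vertex $v\in C(W')$. This settles $j=1$. If $J=\{v,v'\}$, then
$W'\setminus\{v\}=W\cup\{v'\}$ is good while $W$ is bad. Hence
$v'\in C(W'\setminus\{v\})$, and the claim follows.

Substituting the claim in (\ref{eq:russo}) gives
$-\Phi'(p)\le2\Delta(\frac15+\frac1{25})<\Delta/2$. Therefore
$\Phi(0)\le\Phi(p_0)+p_0\Delta/2\le1/2$. $\Box$
\end{proof}

\subsection{Dividing the Graph among Many Parties}
Fix an integer $\ell\ge2$ and define
\begin{equation}\label{eq:par}
\begin{gathered}
h=2\ell,\qquad L=16\ell\lceil\log n\rceil,\qquad r=2\Delta L,\qquad
\tau=\frac{5\sigma hL}{\Delta},\\
k=\Big\lfloor\frac{\Delta}{120\sigma h^2L}\Big\rfloor,\qquad
m=\Big\lceil\frac{|E|}{128\Delta L}\Big\rceil .
\end{gathered}
\end{equation}
For the rest of this section we assume that
\begin{equation}\label{eq:assume}
k\ge1\qquad\textrm{and}\qquad|E|\ge32\Delta L .
\end{equation}
Note that $L\ge8h$, $k\tau\le1/(24h)$ and $k<n$.

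A {\em labelling} gives each vertex a label from $\{0,1,\dots,k\}$. For
$i\ge1$ let $H_i$ consist of the edges with one end labelled $i$ and the other
end labelled $0$ or $i$. In a {\em random labelling} the labels are
independent, and each non-zero label has probability $\tau$.

\begin{lemma}\label{lem:hit}
Let $F$ be an $r$-spread random set of at most $h$ edges. In a random
labelling, $H_1$ contains some member with probability at least $1-2^{1-L}$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of vertices whose label is at least $2$. Let $\omega_v$ be
the probability that $F$ has an edge at $v$. Then
$\omega_v\le\Delta/r=1/(2L)$ and $\sum_v\omega_v\le2h$. So
$X=2L\sum_{v\in Z}\omega_v$ is a sum of independent variables in $[0,1]$, with
mean at most $2L\cdot2h\cdot k\tau\le L/6$. By (\ref{eq:chernoff}), $X<L$
except with probability $2^{-L}$.

Fix a set $Z$ with $X<L$. Then $F$ touches $Z$ with probability less than
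$1/2$. Conditioned on not touching $Z$, the set $F$ is therefore $r/2$-spread,
and $r/2\ge8h\Delta$. Given $Z$, the other vertices receive label $1$
independently, each with probability at least $\tau=L\theta$, where $\theta$ is
as in Lemma \ref{lem:cover}. We may thus couple the set of vertices labelled
$1$ so that it contains $L$ independent $\theta$-random subsets of
$V\setminus Z$. By Lemma \ref{lem:cover}, except with probability $2^{-L}$, one
of these covers a member which does not touch $Z$. That member lies in $H_1$.
$\Box$
\end{proof}

\subsection{Approximating the Circuit}
The circuits in this subsection have one 0/1 input for each edge of $G$. We
regard an input vector as an edge set.

\begin{theorem}\label{thm:match}
Let $G$ be $\sigma$-sparse, and assume (\ref{eq:par}) and (\ref{eq:assume}).
Let a monotone real circuit of size at most $2^\ell$ compute a 0/1 function $f$
which equals $1$ on every matching of $G$ with at least $m$ edges. Then there
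is a labelling with $f(H_1)=\dots=f(H_k)=1$.
\end{theorem}

\begin{proof}
{\em Test inputs.} We test the circuit on the random graph $H_1$ and on a random
matching $I$. To obtain $I$, take a $\rho$-random set $R\subseteq E$ with
$\rho=1/(16r)$, and keep the edges of $R$ which meet no other edge of $R$. Then
$\Pr[F\subseteq I]\le\rho^{|F|}$ for every edge set $F$. Put
$\lambda=\rho|E|$. We have $\lambda\ge1$ and $m=\lceil\lambda/4\rceil$. Moreover
$\mathbb E|I|\ge\lambda(1-2\Delta\rho)\ge3\lambda/4$ and
$\mathbb E|I|^2\le\mathbb E|R|^2\le2\lambda^2$. By the Cauchy-Schwarz
inequality,
\begin{equation}\label{eq:large}
\Pr[\,|I|\ge m\,]\ge\frac{(3\lambda/4-\lambda/4)^2}{2\lambda^2}=\frac18 .
\end{equation}

{\em Tables.} Let $\mathcal S$ be the family of edge sets of size at most $h$.
Then $|\mathcal S|\le n^{4\ell}$. A {\em table} is a map
$a:\mathcal S\to\mathbb R$ which is non-decreasing under inclusion. We extend
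it to all $H\subseteq E$ by $a(H)=\max\{a(F):F\in\mathcal S,\,F\subseteq H\}$.
A non-empty $F\in\mathcal S$ is {\em critical} if $a(F)>a(F')$ for every proper
subset $F'$ of $F$. The maximum which defines $a(H)$ is attained at the empty
set or at a critical set. A table is {\em reduced} if it has at most $r^j$
critical sets of size $j$ for each $j$. It is {\em short} if it has no critical
set of size greater than $\ell$.

We assign a short reduced table to every node of the circuit. Inputs and
constants are represented exactly. Consider a gate which applies a function $g$
to predecessors with tables $a_1$ and $a_2$. We begin with the table
$a(F)=g(a_1(F),a_2(F))$. Since $a_1$ and $a_2$ are short and $h=2\ell$, the
identity $a(H)=g(a_1(H),a_2(H))$ holds for all $H\subseteq E$. We then modify
$a$ in two stages.

{\em Raising.} Suppose that the family $\mathcal F$ of critical sets of some
size $j$ has more than $r^j$ elements. Write
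$\mathcal F_K=\{F\in\mathcal F:K\subseteq F\}$. Choose an inclusion-maximal $K$
with $|\mathcal F_K|\ge r^{-|K|}|\mathcal F|$. Then $|K|<j$. By maximality,
$F\setminus K$ is $r$-spread when $F$ is uniform in $\mathcal F_K$. Let
$\gamma=\min\{a(F):F\in\mathcal F_K\}$, and replace $a(F)$ by
$\max(a(F),\gamma)$ for every $F\in\mathcal S$ which contains $K$.

This step changes $a(H_1)$ only if $H_1$ contains $K$ but none of the sets
$F\setminus K$ with $F\in\mathcal F_K$. By Lemma \ref{lem:hit} this has
probability at most $2^{1-L}$. The step strictly increases $a(K)$, because the
sets in $\mathcal F_K$ are critical, and it creates no new value in the table.
So after at most $|\mathcal S|^2\le n^{8\ell}$ such steps the table is reduced.

{\em Shortening.} Now replace each $a(F)$ by the maximum of $a(F')$ over
$F'\subseteq F$ with $|F'|\le\ell$. The new table is short and reduced. The
value $a(I)$ changes only if $I$ contains a former critical set of size greater
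than $\ell$. This has probability at most
$\sum_{j>\ell}(r\rho)^j<16^{-\ell}$.

{\em Conclusion.} Let $a$ be the table of the output node. Raising never lowers
a value, shortening never increases one, and all gates are monotone. Induction
along the circuit and a union bound give
\[
\Pr[a(I)<f(I)]\le 2^\ell16^{-\ell}\le\frac1{64},\qquad
\Pr[a(H_1)>f(H_1)]\le2^\ell n^{8\ell}2^{1-L}<\frac1n .
\]
By (\ref{eq:large}), $a(I)\ge1$ with probability at least $1/8-1/64>1/15$. On
the other hand, $I$ contains a critical set of $a$ with probability at most
$\sum_{j\ge1}16^{-j}=1/15$. Hence $a(\emptyset)\ge1$, and so $a(H_1)\ge1$
always. It follows that $\Pr[f(H_1)=0]<1/n$. All the $H_i$ have the same
distribution and $k<n$, so some labelling has $f(H_i)=1$ for every $i$. $\Box$
\end{proof}

\section{Lower Bound for Branch-and-Cut}\label{sec:main}

\subsection{General Graphs}
For $H\subseteq E$ we define a right-hand side $\beta(H)$ as follows, with $m$
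as in (\ref{eq:par}).
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
row of $A$ & $b$ & $\beta(H)$\\ \hline
$y_e-x_u-x_v$ & $0$ & $[e\in H]$\\
$y(\delta(v))+(d_v-c_v)x_v$ & $d_v$ & $[H\cap\delta(v)\ne\emptyset]$\\
$y_e$ & $1$ & $[e\in H]$\\
$x_v$ & $1$ & $0$\\
$-y_e$ and $-x_v$ & $0$ & $0$\\
$-y(E)$ & $-(M+1)$ & $-m$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:split}
(i) If $I$ is a matching with $|I|\ge m$, then $A(0,\mathbf 1_I)\le\beta(I)$.

\noindent
(ii) Take any labelling and let $S$ be the set of vertices with a non-zero
label. If $km\ge M+1$, then
$A(\mathbf 1_S,0)+\sum_{i=1}^k\beta(H_i)\le b$.
\end{lemma}

\begin{proof}
Part (i) can be read from the table. For (ii), note that the $H_i$ are pairwise
disjoint and that each of their edges has an end in $S$. This settles the edge
rows and the rows $y_e\le1$. A vertex $v$ with label $i\ge1$ is touched by no
$H_j$ with $j\neq i$, so its degree row sums to at most $d_v-c_v+1\le d_v$. A
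vertex with label $0$ is touched by at most $d_v$ of the disjoint sets $H_i$,
so its degree row also sums to at most $d_v$. The objective row sums to $-km$.
The remaining rows are immediate. $\Box$
\end{proof}

Together with Lemmas \ref{lem:monoid} and \ref{lem:circuit} and Theorem
\ref{thm:match}, this gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be a
$\sigma$-sparse graph on $n$ vertices, with any bounds $1\le c_v\le d_v$. If
$y(E)\le M$ has a branching proof from LP1 of size at most $N$, where $N\ge2$,
then
\[
M\ \ge\ \frac{|E|}{C\,\sigma\log^4N\log^6n}.
\]
\end{theorem}

\begin{proof}
Take $\ell=\lceil12\log N\log n\rceil$ in (\ref{eq:par}). Then
$h^2L^2=O(\log^4N\log^6n)$, so it is enough to prove that
\begin{equation}\label{eq:goal}
M\ge\frac{|E|}{30720\,\sigma h^2L^2}.
\end{equation}
Suppose first that (\ref{eq:assume}) fails. Matchings and stars are feasible,
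so $M\ge OPT\ge\max\{|E|/(2\Delta),\Delta\}$. If $k=0$, the first term exceeds
$|E|/(240\sigma h^2L)$. If $|E|<32\Delta L$, the second term exceeds
$|E|/(32L)$. In both cases (\ref{eq:goal}) holds.

Now assume (\ref{eq:assume}). Let $f(H)=\phi(\beta(H))$, where $\phi$ is given
by Lemma \ref{lem:circuit}. Each coordinate of $\beta(H)$ is a constant, an
edge indicator, or the maximum of the edge indicators at one vertex. Hence $f$
has a monotone real circuit of size at most $n^{11\log N}+5n^2\le2^\ell$. By
Lemma \ref{lem:split}(i), $f$ equals $1$ on every matching with at least $m$
edges. Theorem \ref{thm:match} gives a labelling with $f(H_i)=1$ for all $i$.
Thus every $\beta(H_i)$ survives.

By parts (i) and (iii) of Lemma \ref{lem:monoid}, the vector
$A(\mathbf 1_S,0)+\sum_i\beta(H_i)$ survives. If $km\ge M+1$, then this vector
is at most $b$ by Lemma \ref{lem:split}(ii). This contradicts parts (ii) and
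(iv) of Lemma \ref{lem:monoid}. Therefore
\[
M\ge km\ge\frac{\Delta}{240\sigma h^2L}\cdot\frac{|E|}{128\Delta L},
\]
which is (\ref{eq:goal}). $\Box$
\end{proof}

\subsection{Integrality Gaps}
In this subsection $c\equiv1$, so $OPT<n$. As before $N\ge2$. Since every graph
is $\sqrt\Delta$-sparse, Theorem \ref{thm:main} gives the following bound at
once.

\begin{corollary}\label{cor:reg}
On every $\Delta$-regular graph with $c\equiv1$, a branching proof from LP1 of
size at most $N$ leaves a gap of $\Omega(\sqrt\Delta/(\log^4N\log^6n))$. In
particular, a constant gap on $K_n$ requires $N\ge2^{n^{1/8-o(1)}}$.
\end{corollary}

For random graphs we come within logarithmic factors of the upper bound
$\Delta$.

\begin{corollary}\label{cor:random}
Let $\log^2n\le D\le\sqrt n$ and $c\equiv1$. With probability tending to $1$,
the random graph $G(n,D/n)$ has all its degrees between $D/2$ and $2D$, and
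every branching proof from LP1 of size at most $N$ leaves a gap of
$\Omega(D/(\log^4N\log^7n))$.
\end{corollary}

\begin{proof}
The statement on the degrees follows from the Chernoff bound, and it gives
$|E|\ge nD/4$. By (\ref{eq:chernoff}), a fixed set of $j$ vertices spans more
than $3j\log n+\frac{6D}n\binom j2$ edges with probability at most $n^{-3j}$.
With probability tending to $1$ there is no such set, since
$\sum_{j\ge1}n^jn^{-3j}\to0$. We have $6D/n\le12/\Delta$, because
$\Delta\le2D$ and $D^2\le n$. So the graph is $3\log n$-sparse for large $n$,
and Theorem \ref{thm:main} applies. $\Box$
\end{proof}

Take $D=\sqrt n$ and fix $\epsilon>0$. For large $n$ the gap is then still at
least $\Delta^{1-\epsilon}$ after $2^{\Delta^{\epsilon/5}}$ cuts and
branchings.

\medskip\noindent
{\bf Remark}: There are also explicit examples. In a graph of girth greater
than $2j$, the Moore bound \cite{AHL} gives $e(U)\le|U|^{1+1/j}$. Treating
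$|U|\le\Delta$ and $|U|>\Delta$ separately, we see that the graph is
$2\Delta^{1/j}$-sparse. For prime powers $\Delta$ there are explicit
$\Delta$-regular graphs of this girth on $\Delta^{O(j)}$ vertices \cite{LU}. On
them the gap left is $\Omega(\Delta^{1-1/j}/(\log^4N\log^6n))$.

\medskip
The difficulty does not come from the large coefficients of LP1 alone. Let
$Q_n$ be the system on the edges of $K_n$ which consists of $0\le y\le1$ and of
$y(F)\le2$ for every path $F$ with three edges. Its integer solutions are
disjoint unions of stars and triangles, so they have at most $n$ edges. We
define branching proofs from $Q_n$ in the same way as from LP1.

\begin{corollary}\label{cor:path}
If $y(E)\le M$ has a branching proof from $Q_n$ of size at most $N$, then
$M=\Omega(n^{3/2}/(\log^4(N+n)\log^6n))$.
\end{corollary}

\begin{proof}
We derive the path rows from LP1, with $c\equiv1$, one after another. Let $uv$
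be the middle edge of a path $F$. Branch on $y(F)\le2$ or $y(F)\ge3$. On the
second side all three edges have value $1$. There we branch on $x_u$, and when
$x_u\le0$ also on $x_v$. The cases $x_u\ge1$ and $x_v\ge1$ violate a degree
row, and the case $x_u,x_v\le0$ violates the edge row of $uv$. So a proof from
$Q_n$ gives a proof from LP1 of size at most $N+3n^4$. Now apply Theorem
\ref{thm:main} with $\sigma=\sqrt{n-1}$. $\Box$
\end{proof}

\noindent
{\bf Remark}: We can now explain why many parties are used. Let $c\equiv1$ and
$M\ge2n$, and divide the variables between two players in any way. Given a 0/1
assignment, they can find a violated row of $Az\le b$ deterministically with
$O(\log n)$ bits of communication. They first add up their numbers of selected
edges. If the objective row holds, then one player holds more than $n$ selected
edges. These do not form a star forest, so this player can name a selected edge
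$uv$ whose ends both have degree at least $2$. The values of $x_u$ and $x_v$
then identify a violated row. Hence no lower bound for the two-party version of
this search problem can give our results.

\section{Future work}
For polynomial $N$ our bounds determine the worst gap, as a function of
$\Delta$, up to polylogarithmic factors when $\Delta\le\sqrt n$. They do not
determine it for denser graphs. On $K_n$ the gap left by polynomially many cuts
lies between $n^{1/2-o(1)}$ and $n/2$. Theorem \ref{thm:rank} suggests that the
upper end is the right one, but we have not been able to prove this. We also do
not expect the fourth power of $\log N$ in Theorem \ref{thm:main} to be
optimal.

Lemmas \ref{lem:monoid} and \ref{lem:circuit} use nothing about LP1 except its
dimensions. It would be interesting to find other big-$M$ formulations whose
right-hand side can be divided as in Lemma \ref{lem:split}. This could identify
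further models for which a reformulation with new variables achieves what no
polynomial number of cuts can.

\end{document}
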